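# A Constant Gap Between the Stabilizer and Quantum Linear Rank Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum linear rank (QLR) cone imposes the balanced linear rank inequalities in $n$ variables on an $n$-party entropy vector, for every choice of purifier. It equals the hypergraph and stabilizer entropy cones for $n\le4$, and was recently shown to exceed the stabilizer cone for $n=5$. We prove that it does so for every $n\ge5$, by a margin that does not vanish as $n$ grows. With all prime dimensions allowed, the worst-case factor within which the stabilizer cone approximates a QLR vector lies between $1+c$ and $2+2/n$, for an absolute constant $c>0$. For every $n\ge5$ we also construct a QLR vector that is not a conical combination of entropy vectors of finite-dimensional quantum states. We leave open whether it is a limit of such combinations. Both constructions come from common facets of the hypergraph and stabilizer cones that are unbalanced for every choice of purifier.

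## 1 Introduction

Holographic entanglement entropies can be computed as minimum cuts in graphs, which makes the search for their inequalities a combinatorial problem [1]. Bao, Cheng, Hernández-Cuenca and Su [2] extended this description to hypergraphs. For up to four parties, they found that hypergraphs produce exactly the entropy cone of stabilizer states, which is bounded by strong subadditivity (SSA) and the Ingleton inequality [3]. As a candidate description for more parties, they introduced the quantum linear rank cone $\mathrm{QLR}_n$. It is obtained from the inequalities obeyed by $n$ subspaces of a vector space, by dropping monotonicity and allowing any party to be exchanged with the purifier.

They conjectured that the hypergraph, stabilizer and QLR cones agree for all $n$, and considered it very unlikely that the QLR cone reaches beyond quantum entropies. Walter and Witteveen [4] then placed the hypergraph cone inside the stabilizer cone, and this inclusion is strict for $n\ge5$ [5]. The work closest to ours is that of Song and Cao [6], who showed that $\mathrm{QLR}_5$ is larger than the stabilizer cone. They used a six-variable rank inequality in which the purifier is one of the variables. Rank inequalities on all $n+1$ parties in fact describe the stabilizer cone exactly, as follows from [7, Proposition 1].

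A five-party separation does not carry over to more parties by padding. Once a trivial party is added, the old purifier becomes an ordinary variable, and the offending vector is no longer in the QLR cone. For large $n$, the cone tests every set of $n$ out of $n+1$ parties, so one might expect it to be nearly exact.

We show that it is not. Let $\gamma_n$ be the least factor such that every $S\in\mathrm{QLR}_n$ admits a vector $T$ in the stabilizer cone with $S\le T\le\gamma_nS$ on all subsystems. Then $\gamma_n=1$ for $n\le4$, whereas Theorem 5.1 gives an absolute constant $c>0$ with
$$1+c\;\le\;\gamma_n\;\le\;2+\frac2n\qquad\text{for all }n\ge5 .$$
We allow qudits of all prime dimensions, so the gap is not caused by the dependence of rank inequalities on the characteristic.

We also show that, for every $n\ge5$, the QLR cone has an extreme ray on which no finite-dimensional quantum state has a nonzero entropy vector (Theorem 4.2). For five parties we give a small integer vector in the cone that no such state realizes at any scale. These statements concern exact realization and do not cover the closure of the set of quantum entropy vectors.

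Both constructions rest on a facet of the hypergraph and stabilizer cones that passes through the interior of the QLR cone (Theorem 3.4). It has no balanced form, contrary to the expectation for hypergraph facets expressed in [5]. Its validity is an instance of the common-information method of Dougherty, Freiling and Zeger [8], and it is a close relative of Kinser's inequalities [9]. What we add is its tightness when the purifier is a variable. The obstruction for quantum states extends an argument of Linden and Winter [10], developed further in [11].

Section 2 reviews the three cones and gives a test for membership in the QLR cone. Section 3 establishes the facets, section 4 constructs the vectors that no quantum state realizes, and section 5 bounds the gap. Open questions are collected in section 6.

## 2 Review of Entropy Cones

In this section we fix notation, state the known facts about the three cones that we use, and draw two simple consequences.

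### 2.1 Hypergraph Models

Let $N$ be a set of $n+1\ge3$ parties, including the purifier. *Entropy space* consists of the real functions $S$ on subsets of $N$ with $S(\emptyset)=0$ and $S(X)=S(N\setminus X)$. Its coordinates are the nontrivial bipartitions of $N$, and $e_X$ denotes the unit vector of the bipartition with side $X$. We write unions by juxtaposition or with commas. For any set function $S$, put
$$I(X:Y|Z)=S(XZ)+S(YZ)-S(Z)-S(XYZ),\qquad I(X:Y)=I(X:Y|\emptyset).$$

A hypergraph model has one boundary vertex per party, any number of bulk vertices, and hyperedges with non-negative weights. Its entropy $S(X)$ is the least total weight of the hyperedges cut by a vertex set whose boundary vertices are exactly $X$. These vectors form a convex cone $\mathcal H_n$, because joining two models at their boundary vertices adds their entropies. The Bell pair $B_{xy}$ is the vector of a unit edge between parties $x$ and $y$.

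A valid inequality $Q\ge0$, with $Q$ a nonzero linear functional, is a *facet* of a cone if the vectors of the cone that saturate it span the hyperplane $Q=0$. We use the same word for the set of these vectors.

### 2.2 Stabilizer States and Linear Ranks

A *rank function* has the form $r(X)=\dim\sum_{x\in X}V_x$, for subspaces $V_x$ of a finite-dimensional vector space over a finite field. Up to scale, the field may be taken to have prime order. A *modular* function has the form $m(X)=\sum_{x\in X}m_x$ with $m_x\in\mathbb R$.

We call a set function *representable* if it is a conical combination of rank functions plus a modular function. Conical combinations are always finite. A *balanced linear rank inequality* holds on all rank functions and vanishes on all modular functions. By convex duality, a set function obeys all such inequalities exactly when it is a limit of representable functions.

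The stabilizer cone $\mathrm{Stab}_n$ is the closed convex cone generated by the entropy vectors of pure stabilizer states on $N$, with qudits of any prime dimension. We use three known facts.

1. The entropy vector of such a state is representable as a function on all of $N$ ([3, Corollary 10]; see also [12, 13]).
2. For a rank function $r$ on $N$, the vector $\lambda_r(X)=r(X)+r(N\setminus X)-r(N)$ lies in $\mathrm{Stab}_n$. Up to scale it is the entropy vector of a CSS state (see [7, section 1.1]).
3. $\mathcal H_n\subseteq\mathrm{Stab}_n$ [4, Theorem 1].

Each fact holds for every prime separately. Our results therefore remain true if one prime is fixed throughout, for both the qudits and the rank functions.

### 2.3 The Quantum Linear Rank Cone

**Definition 2.1.** A vector $S$ in entropy space belongs to $\mathrm{QLR}_n$ if, for every party $p$, its restriction to subsets of $N\setminus p$ obeys all balanced linear rank inequalities.

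This is the cone of [2], since the balanced inequalities and monotonicity together describe the cone of rank functions [7, Proposition 1]. It contains $\mathrm{Stab}_n$ by fact 1. Its vectors obey all instances of SSA, because an elementary expression $I(x:y|Z)$ either omits a party or equals $I(x:y)$. They therefore also obey weak monotonicity and have non-negative entries.

**Lemma 2.2.** *Suppose that for every party $p$ there are $q\ne p$ and $t\ge0$ with $S+tB_{pq}\in\mathcal H_n$. Then $S\in\mathrm{QLR}_n$. If all these sums are interior points of $\mathcal H_n$, then the restriction of $S$ to each $N\setminus p$ is representable.*

*Proof.* On subsets of $N\setminus p$, the function $B_{pq}$ is modular. The first claim thus follows from facts 1 and 3. For the second, a convex set and its closure have the same interior. An interior point of $\mathcal H_n$ is therefore a conical combination of stabilizer entropy vectors, and so is representable. $\square$

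**Lemma 2.3.** *Let $Q\ge0$ be a facet of $\mathcal H_n$, and suppose that every party $p$ has a partner $q$ with $Q(B_{pq})>0$. Then every point $S_1$ in the relative interior of the facet has a neighborhood in entropy space whose vectors are representable on each $N\setminus p$. In particular, $S_1$ is an interior point of $\mathrm{QLR}_n$.*

*Proof.* Let $B=B_{pq}$. For a small vector $v$, put $\theta=Q(v)/Q(B)$. Then
$$S_1+B+v=(S_1+v-\theta B)+(1+\theta)B .$$
The first term lies in the facet and the second in $\mathcal H_n$. Hence $S_1+B$ is interior to $\mathcal H_n$, and so is $S+B$ for all $S$ near $S_1$. Lemma 2.2 now applies. $\square$

## 3 Facets Inside the Quantum Linear Rank Cone

We now find a facet that meets the hypothesis of Lemma 2.3. In this section and the next, $N=\{O,1,\dots,n\}$ and $n\ge5$.

### 3.1 Definitions

Consider the functional
$$Q_n=\sum_{i=1}^{n-1}I(O:i\,|\,i+1)+I(1:n)-I(O:1).\tag{3.1}$$
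In terms of entropies, $Q_n\ge0$ reads
$$\sum_{i=1}^nS(O,i)+\sum_{i=1}^{n-1}S(i,i+1)\;\ge\;S(O)+\sum_{i=2}^{n-1}S(i)+S(1,n)+\sum_{i=1}^{n-1}S(O,i,i+1).\tag{3.2}$$

**Proposition 3.1.** *The inequality $Q_n\ge0$ holds on $\mathrm{Stab}_n$.*

*Proof.* The functional vanishes on modular functions, so by fact 1 it suffices to consider a rank function. Put $U_i=V_O\cap V_i$ and $W_i=U_1\cap\dots\cap U_i$. Since $W_i+U_{i+1}\subseteq V_O\cap(V_i+V_{i+1})$,
$$\dim W_i-\dim W_{i+1}=\dim(W_i+U_{i+1})-\dim U_{i+1}\le I(O:i\,|\,i+1).$$
Sum over $i$, and use $\dim W_1=I(O:1)$ and $\dim W_n\le I(1:n)$. $\square$

Arrange the numbered parties in a cycle, so that $n+1$ means $1$. Call a set *small* if it is contained in some $\{O,i,i+1\}$. Call a pair of numbered parties *far* if they are not adjacent in the cycle. A set is small exactly when it contains no far pair.

The *profile* of a set function consists of the $3n$ numbers
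$$a_i=I(O:i),\qquad b_i=I(i:i+1),\qquad c_i=I(O:i,i+1),\qquad 1\le i\le n .$$
It vanishes exactly when $S(X)=\sum_{x\in X}S(x)$ for all small $X$. The functional $Q_n$ depends only on the profile:
$$Q_n=\sum_{i=1}^{n-1}(c_i-a_{i+1})+b_n-a_1.\tag{3.3}$$

### 3.2 Reduction to Profiles

The first lemma lets us adjust everything about a vector except its profile.

**Lemma 3.2.** *Every vector in entropy space with zero profile is a difference of two vectors of $\mathcal H_n$ with zero profile.*

*Proof.* The vectors of $\mathcal H_n$ with zero profile form a convex cone, so it suffices to show that they span all vectors with zero profile.

For positive weights $(w_x)_{x\in N}$, write $w(X)=\sum_{x\in X}w_x$. The star graph with these weights has entropies $S_w(X)=\min\{w(X),w(N\setminus X)\}$. Let $\Omega$ be the set of positive weights with $w(X)<w(N)/2$ for all small $X$. It is open and convex. Since $n\ge5$, it contains the point $w_O=\frac12$, $w_1=\dots=w_n=1$. For $w\in\Omega$, the vector $S_w$ has zero profile and single-party entropies $w_x$.

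Suppose that neither $X$ nor $N\setminus X$ is small. Then $X$ contains a far pair. Increasing both weights of this pair by the same amount keeps $w$ in $\Omega$, because a small set contains at most one member of the pair. So $\Omega$ has a point with $w(X)>w(N\setminus X)$, and likewise a point with the opposite inequality. It therefore meets the hyperplane $w(X)=w(N\setminus X)$.

Choose $w\in\Omega$ on this hyperplane and on none of the hyperplanes belonging to other bipartitions. For a small perturbation $u$,
$$2S_w-S_{w+u}-S_{w-u}=|u(X)-u(N\setminus X)|\;e_X .$$
Hence $e_X$ is in the span of the vectors $S_w$ with $w\in\Omega$.

Now let $S$ have zero profile. As $\Omega$ is open, some linear combination of these star vectors has the same single-party entropies as $S$. Its difference from $S$ vanishes on all small sets, and is thus a combination of the vectors $e_X$ just obtained. $\square$

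The second lemma lets us build profiles with the help of an additional party.

**Lemma 3.3.** *Let $f$ be the entropy function of a hypergraph with boundary $N\cup\{z\}$. Some vector of $\mathcal H_n$ has the same profile as $f$.*

*Proof.* Let $M$ exceed the total weight of the hypergraph. Make $z$ a bulk vertex, and join it to each numbered party by an edge of weight $M$. A small set $X$ contains $k\le2$ numbered parties. Its best cut excluding $z$ costs $f(X)+kM$, while a cut including $z$ costs at least $(n-k)M\ge(k+1)M$. On small sets, the new entropy therefore differs from $f$ by a modular function. $\square$

We apply this lemma to sums of two kinds of building blocks.

- For $T\subseteq N$, the block $R_T$ is a unit hyperedge on $T\cup\{z\}$. It has $a_i=1$ if $O,i\in T$, has $b_i=1$ if $i,i+1\in T$, and has $c_i=1$ if $T$ contains $O$ and meets $\{i,i+1\}$. Its other profile entries vanish. We write $R_{[s,t]}$ when $T=\{O,s,s+1,\dots,t\}$.
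- The block $P_{jk}$ is a bulk vertex joined to $O,j,k,z$ by edges of weight $\frac12$. It has $I(O:jk)=1$ and no mutual information between single parties. The only nonzero profile entry of $P_{1n}$ is $c_n=1$.

On subsets of $N$, the functions $R_{xy}$ and $\frac12B_{xy}$ differ by a modular function, so they have the same profile.

### 3.3 Tightness

**Theorem 3.4.** *For every $n\ge5$, the inequality $Q_n\ge0$ is a facet of both $\mathcal H_n$ and $\mathrm{Stab}_n$. It is unbalanced for every choice of purifier. The relative interior of this facet of $\mathcal H_n$ lies in the interior of $\mathrm{QLR}_n$.*

*Proof.* Consider the $3n-1$ blocks
$$R_{[1,t]}\ \ (1\le t\le n),\qquad R_{[s,n]}\ \ (2\le s\le n),\qquad R_{\{i,i+1\}}\ \ (1\le i<n),\qquad P_{1n}.$$
For $i<n$, the quantity $c_i-a_{i+1}$ equals $1$ on $R_{[1,i]}$ and vanishes on the other blocks. In the same way, $c_i-a_i$ singles out $R_{[i+1,n]}$, and $b_n$ singles out $R_{[1,n]}$. The profiles of the remaining blocks are distinct unit vectors. The $3n-1$ profiles are therefore linearly independent.

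The entry $a_1$ equals $1$ on the blocks $R_{[1,t]}$ and vanishes on the others. By (3.3), all the blocks have $Q_n=0$, so their profiles span that hyperplane of $\mathbb R^{3n}$. Lemma 3.3 realizes each profile in $\mathcal H_n$, and Lemma 3.2 supplies the kernel of the profile map. The saturating hypergraph vectors thus span the hyperplane $Q_n=0$ of entropy space. With Proposition 3.1 and fact 3, this proves both facet claims.

Next, (3.3) gives
$$Q_n(B_{Oi})=2\quad(2\le i\le n-1),\qquad Q_n(B_{1n})=2.\tag{3.4}$$
Every party belongs to one of these pairs, so Lemma 2.3 gives the last claim. Finally, choose any party $p$ as purifier and express $Q_n$ through subsets of $N\setminus p$. The coefficients of the terms containing $q$ sum to $Q_n(B_{pq})$, which is nonzero for some $q$. The inequality is therefore unbalanced. $\square$

The facet detects actual states that pass every QLR test.

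**Corollary 3.5.** *For every $n\ge5$, some finite-dimensional quantum state has its entropy vector in $\mathrm{QLR}_n\setminus\mathrm{Stab}_n$.*

*Proof.* We start from a standard violation of the Ingleton inequality (see [3]). Let $\alpha,\beta$ be independent uniform bits. Give $\alpha\wedge\beta$ to $O$, give $\alpha$ to party $1$ and $\beta$ to party $n$, and give $\alpha\vee\beta$ to each remaining party. This distribution has $Q_n=-I(\alpha\wedge\beta:\alpha\vee\beta)<0$.

Purify it with two qubits, encode each of these in the five-qubit code [14], and give the $j$-th share of each code to party $j$. Any two shares of this code are maximally mixed and independent of the encoded state. We thus obtain a pure state $\psi$ on $N$ with the same profile.

Take $S_1$ in the relative interior of the facet of $\mathcal H_n$. For small $\varepsilon>0$, the vector $S_1+\varepsilon S_\psi$ lies in the open cone of interior points of $\mathrm{QLR}_n$ with $Q_n<0$. By fact 3, it is a limit of rational conical combinations of quantum entropy vectors, so the open cone contains such a combination. An integer multiple of that combination is the entropy vector of a tensor product of states. $\square$

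## 4 Linear Rank Vectors Without Quantum States

Although quantum states can violate $Q_n\ge0$, they cannot do so when certain conditional mutual informations vanish. We prove this first, and then show that QLR vectors can.

### 4.1 A Constrained Inequality

We use the structure theorem of Hayden, Jozsa, Petz and Winter [15]. If a finite-dimensional state has $I(X:Z|Y)=0$, then the Hilbert space of $Y$ decomposes as $\bigoplus_jY_j^L\otimes Y_j^R$, with
$$\rho_{XYZ}=\bigoplus_jq_j\,\rho_{XY_j^L}\otimes\rho_{Y_j^RZ}.$$
The next statement lengthens the inequality of Linden and Winter [10], which is its analogue for $n=3$. The extraction of a common classical variable is their idea.

**Proposition 4.1.** *If a finite-dimensional quantum state satisfies*
$$I(1:2\,|\,O)=0,\qquad I(O:i\,|\,i+1)=0\quad(1\le i<n),\tag{4.1}$$
*then $I(1:n)\ge I(O:1)$.*

*Proof.* Apply the structure theorem to $I(1:2|O)=0$ and to $I(1:O|2)=0$. It gives a block label $j$ measurable on $O$ and a block label $k$ measurable on party $2$. Let $\sigma_j$ and $\tau_k$ be the states of party $1$ conditioned on $j$ and on $k$, respectively.

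Given $j$, parties $1$ and $2$ are in a product state. The state of party $1$ given both $j$ and $k$ is therefore $\sigma_j$. By the same reasoning it is $\tau_k$. Thus $\sigma_j=\tau_k$ whenever $(j,k)$ has positive probability. Let $Z$ be the classical random variable whose value is this common density matrix. It can be measured on $O$, and also on party $2$.

The second decomposition gives $\rho_{1O}=\sum_kq_k\,\tau_k\otimes\omega_k$ for some states $\omega_k$. Grouping terms with equal $\tau_k$ shows that $\rho_{1O}$ arises from the joint state of party $1$ and $Z$ by a channel acting on $Z$. Hence
$$I(1:Z)\ge I(1:O).$$

Regard $Z$ as measured on $O$. Suppose that a measurement on party $i$, where $2\le i<n$, has an outcome $Z'$ equal to $Z$ with certainty. Data processing gives
$$S(Z\,|\,i+1)=I(Z:Z'\,|\,i+1)\le I(O:i\,|\,i+1)=0 .$$
The states of party $i+1$ conditioned on different values of $Z$ thus have orthogonal supports, so $Z$ can also be measured on party $i+1$. By induction it can be measured on party $n$. Therefore $I(1:n)\ge I(1:Z)\ge I(1:O)$. $\square$

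### 4.2 Construction for All Party Numbers

**Theorem 4.2.** *For every $n\ge5$, some $S\in\mathrm{QLR}_n$ satisfies (4.1) and has $I(O:1)=1$ and $I(1:n)=0$. It is not a conical combination of entropy vectors of finite-dimensional quantum states. Moreover, $\mathrm{QLR}_n$ has an extreme ray containing no nonzero entropy vector of such a state.*

*Proof.* Let $\pi$ be the profile whose entries all equal $1$, except that $b_n=0$ and $c_n=2$. A vector with this profile has the stated entropic properties, since
$$I(O:i\,|\,i+1)=c_i-a_{i+1},\qquad I(1:2|O)=b_1+c_1-a_1-a_2 .$$
Comparing entries gives the following identities of profiles:
$$\pi+\tfrac12B_{Oi}=R_{[1,i]}+R_{[i,n]}\quad(2\le i\le n-1),\qquad \pi+\tfrac12B_{1n}=R_{[1,n]}+P_{1n}.\tag{4.2}$$

Let $h$ range over the $n-1$ pairs in (3.4). By Lemma 3.3 there are vectors $T_h\in\mathcal H_n$ such that every $T_h-\frac12B_h$ has profile $\pi$. Let $S'$ be one of these differences. By Lemma 3.2,
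$$S'+\tfrac12B_h-T_h=D_h^+-D_h^-$$
for some $D_h^\pm\in\mathcal H_n$ with zero profile. Put $S=S'+\sum_hD_h^-$. This vector has profile $\pi$, and for every $h$,
$$S+\tfrac12B_h=T_h+D_h^++\sum_{h'\ne h}D_{h'}^-\in\mathcal H_n .$$
The pairs $h$ cover all parties, so $S\in\mathrm{QLR}_n$ by Lemma 2.2.

Suppose that $S$ is a sum of vectors obeying SSA. Each summand then satisfies (4.1), and at least one has $I(O:1)>I(1:n)$. By Proposition 4.1, that summand is not a positive multiple of a quantum entropy vector. This proves the second claim. The third follows by writing $S$ as a sum of vectors on extreme rays of the closed, pointed cone $\mathrm{QLR}_n$. $\square$

### 4.3 Explicit Construction for 5 Parties

For $n=5$, the far pairs are $13,14,24,25,35$. Define $S^*$ by $S^*(O)=4$, $S^*(j)=5$, $S^*(Oj)=8$ and
$$S^*(jk)=\begin{cases}10&\text{if }jk=15,\\9&\text{otherwise,}\end{cases}\qquad S^*(Ojk)=\begin{cases}11&\text{if }jk\text{ is far,}\\12&\text{otherwise.}\end{cases}$$
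Listing the subsets of $\{1,\dots,5\}$ by size and then lexicographically,
$$S^*=(5,5,5,5,5;\ 9,9,9,10,9,9,9,9,9,9;\ 12,11,12,11,11,12,12,11,11,12;\ 8,8,8,8,8;\ 4).$$
This vector has profile $\pi$, so no finite-dimensional quantum state realizes a positive multiple of it. The left side of (3.2) is $76$ and the right side is $77$.

**Proposition 4.3.** *The vector $S^*$ lies in $\mathrm{QLR}_5$.*

*Proof.* By Lemma 2.2, it suffices to realize $S^*+\frac12B_h$ for the four pairs $h$ below. Each hypergraph consists of the listed blocks and of edges from the bulk vertex $z$ to the parties.

| $h$ | Blocks | Weights from $z$ to $O,1,\dots,5$ |
|---|---|---|
| $O2$ | $R_{[1,2]},R_{[2,5]},R_{13},R_{14},P_{24},P_{25},P_{35}$ | $1,\ 2,\ \frac52,\ \frac52,\ \frac52,\ 3$ |
| $O3$ | $R_{[1,3]},R_{[3,5]},R_{14},R_{24},R_{25},P_{13},P_{35}$ | $\frac32,\ \frac52,\ 2,\ \frac52,\ 2,\ \frac52$ |
| $O4$ | $R_{[1,4]},R_{[4,5]},R_{25},R_{35},P_{13},P_{14},P_{24}$ | $1,\ 3,\ \frac52,\ \frac52,\ \frac52,\ 2$ |
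| $15$ | $R_{[1,5]},P_{13},P_{14},P_{15},P_{24},P_{25},P_{35}$ | $0,\ 3,\ 3,\ 3,\ 3,\ 3$ |

Let $f$ be the entropy function obtained by treating $z$ as a boundary vertex, and put $g=f-\frac12B_h$ on subsets of $N$. We first check that $g=S^*$ on sets with at most two numbered parties. The weights make the single-party values agree, and both functions have $I(O:j)=1$ for all $j$. It remains to compare the values $\big(I(j:k),I(O:jk)\big)$ for $j<k$. For $S^*$, these are $(1,2)$ on far pairs, $(0,2)$ on $15$, and $(1,1)$ otherwise.

In row $Oi$, the first two blocks minus $\frac12B_h$ give $(0,2)$ if $j<i<k$, and $(1,1)$ otherwise. In the last row, the first block minus $\frac12B_h$ gives $(0,1)$ on $15$, and $(1,1)$ otherwise. A block $R_{jk}$ adds $(1,0)$ and a block $P_{jk}$ adds $(0,1)$, in each case to the pair $jk$ alone. The totals agree with $S^*$ in every row.

With $z$ in the bulk, the entropy of $X$ is $\min\{f(X),f(N\setminus X)\}$. We need the first term to attain the minimum when $X$ has at most two numbered parties. By submodularity, the difference
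$$g(N\setminus X)-g(X)=f(N\setminus X)-f(X)=f(Xz)-f(X)$$
cannot increase as $X$ grows. It is thus enough to treat $X=Ojk$, for which $g(X)\le12$.

The complement of $X$ consists of three numbered parties. Its value under $g$ is $15$, minus their three pairwise mutual informations, plus the number of blocks $R_T$ containing all three. This is at least $12$, as required. $\square$

## 5 The Size of the Gap

The inequalities $Q_n$ become longer as $n$ grows, so the preceding results leave room for the relative violation to tend to zero. To exclude this, we apply the single inequality $Q_5$ to six groups of parties. Formally, let
$$\gamma_n=\inf\{\gamma:\ \text{every }S\in\mathrm{QLR}_n\text{ has some }T\in\mathrm{Stab}_n\text{ with }S\le T\le\gamma S\},$$
where vectors are compared entry by entry.

**Theorem 5.1.** *There is an absolute constant $c>0$ such that $1+c\le\gamma_n\le2+2/n$ for every $n\ge5$.*

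For the lower bound, we first split each of six parties in two, and then pass from twelve parties to any number.

### 5.1 Splitting a Party

Replace a party $x$ by two parties $x',x''$. Let $\mu$ be the linear map between entropy spaces that merges them again.

**Lemma 5.2.** *Let $Q\ge0$ be a facet of $\mathcal H_n$, and suppose that $Q(B_{pq})>0$ for some $p,q\ne x$. Then $Q\circ\mu\ge0$ is a facet of $\mathcal H_{n+1}$.*

*Proof.* Identifying the vertices $x'$ and $x''$ shows that the inequality is valid. Every hypergraph saturating $Q$ gives one saturating $Q\circ\mu$, by taking $x''$ to be isolated. It therefore suffices to show that the span of the saturating vectors contains $\ker\mu$. This kernel has the basis $e_{Xx'}$, with $X\subseteq N\setminus x$.

For a vector $f$ on $N$, put $\Delta_X(f)=f(Xx)-f(X)$. If $X\ne Y$, the functional $\Delta_X-\Delta_Y$ is nonzero on $B_{xy}$, for any $y$ in exactly one of the two sets. It vanishes on $B_{pq}$, so it is not a multiple of $Q$. A generic vector $f$ in the facet thus has pairwise distinct values $\Delta_X(f)$.

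In a hypergraph realizing $f$, make $x$ a bulk vertex. Join it to $x'$ with weight $M+t$ and to $x''$ with weight $M$. For $t$ in a bounded range and $M$ large, the resulting vector $S_t$ satisfies $\mu(S_t)=f$, so it saturates $Q\circ\mu$. Its remaining entries are
$$S_t(Xx')=M+f(X)+\min\{\Delta_X(f),t\}.$$
At $t=\Delta_X(f)$ and for small $\eta>0$, we obtain $2S_t-S_{t+\eta}-S_{t-\eta}=\eta\,e_{Xx'}$. $\square$

### 5.2 From Twelve Parties to Any Number

Let $L=\{O,1,\dots,5\}$ and $\tilde N=\{x',x'':x\in L\}$. Partition an arbitrary set $N$ of at least six parties into nonempty groups $N_x$, indexed by $x\in L$. For $X\subseteq N$, define the indicators
$$u_x(X)=\mathbf 1[X\cap N_x\ne\emptyset],\qquad v_x(X)=\mathbf 1[N_x\subseteq X],$$
and the subset
$$\varphi(X)=\{x':u_x(X)=1\}\cup\{x'':v_x(X)=1\}\subseteq\tilde N .$$
The function $G=\sum_x(u_x-v_x)$ is the entropy vector of one unit hyperedge on each group. It vanishes on unions of groups. The following construction combines the parallel and series extensions of matroid theory [16].

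**Lemma 5.3.** *If $f$ is representable on $\tilde N$, then $f\circ\varphi+KG$ is representable on $N$ for all sufficiently large $K$.*

*Proof.* Each $u_x$ is a rank function. So is $|X\cap N_x|-v_x(X)$, which is represented by $|N_x|$ vectors whose only relation is that they sum to zero. Hence $u_x$ and $-v_x$ are representable. Any real combination of the $u_x$ and $v_x$ therefore becomes representable after adding a large multiple of $G$.

It suffices to show that $f\circ\varphi$ is representable up to such a combination. If $f$ is modular, then $f\circ\varphi$ is itself such a combination. Suppose then that $f$ is the rank function of subspaces $V_y\subseteq V$.

For each $x$ and each $p\in N_x$, adjoin to $V$ an independent copy $V_{x''}^{(p)}$ of $V_{x''}$. Take the quotient by the relations
$$\sum_{p\in N_x}\xi^{(p)}=\xi\qquad(x\in L,\ \xi\in V_{x''}).$$
The space $V$ embeds in this quotient. Assign to $p\in N_x$ the subspace $V_{x'}+V_{x''}^{(p)}$.

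The span of the subspaces assigned to $X$ meets $V$ in $\sum_{y\in\varphi(X)}V_y$. Modulo $V$, each group contributes $f(x'')\big(|X\cap N_x|-v_x(X)\big)$ independent dimensions. The new rank function is therefore
$$f(\varphi(X))+\sum_{x\in L}f(x'')\big(|X\cap N_x|-v_x(X)\big).$$
It differs from $f\circ\varphi$ by a modular function and a combination of the $v_x$. $\square$

### 5.3 Proof of Theorem 5.1

*Lower bound.* Apply Lemma 5.2 six times to the facet $Q_5$, once for each party of $L$. Its hypothesis holds at every step, because the pairs $O2$ and $15$ in (3.4) are disjoint. We obtain a facet $\tilde Q\ge0$ of $\mathcal H_{11}$ on $\tilde N$. By (3.4), each of the twelve parties belongs to a Bell pair on which $\tilde Q$ is positive.

Let $\sigma$ exchange $x'$ and $x''$ for all $x$ at once. The facet is invariant under $\sigma$, so averaging gives an invariant point $S_1$ in its relative interior. For small $\varepsilon>0$, put
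$$\tilde S=S_1-\varepsilon\,(B_{1'5'}+B_{1''5''}).$$
This vector is invariant under $\sigma$ and has $\tilde Q(\tilde S)<0$. By Lemma 2.3, it is representable on every set of eleven parties. It is also interior to $\mathrm{QLR}_{11}$, so its entries are positive.

Let $S_0$ be the vector on $L$ obtained from $\tilde S$ by merging each pair $x',x''$. Write $Q^+$ and $Q^-$ for the left and right sides of (3.2) with $n=5$, and define
$$1+c=\frac{Q^-(S_0)}{Q^+(S_0)}>1 .$$
None of these choices depends on $n$.

Now take any $n\ge5$, partition $N$ into six nonempty groups, and set
$$S=\tilde S\circ\varphi+KG .$$
Since $\varphi(N\setminus X)=\sigma(\tilde N\setminus\varphi(X))$, this function lies in entropy space.

Fix a party $p\in N_x$. If $X\subseteq N\setminus p$, then $x''\notin\varphi(X)$. On such sets, $\tilde S\circ\varphi$ agrees with $f_x\circ\varphi$, where $f_x(Y)=\tilde S(Y\setminus x'')$. The function $f_x$ is representable on $\tilde N$, with the zero subspace assigned to $x''$. By Lemma 5.3, a sufficiently large $K$ makes $S$ representable on every $N\setminus p$. Thus $S\in\mathrm{QLR}_n$.

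Merging the groups turns $S$ into $S_0$, whatever the value of $K$. Suppose that $T\in\mathrm{Stab}_n$ satisfies $S\le T\le\gamma S$. Merging the groups turns $T$ into some $T_0\in\mathrm{Stab}_5$, and Proposition 3.1 gives
$$\gamma\,Q^+(S_0)\ge Q^+(T_0)\ge Q^-(T_0)\ge Q^-(S_0).$$
Hence $\gamma\ge1+c$.

*Upper bound.* Let $S\in\mathrm{QLR}_n$. For each party $p$, the function $g_p(X)=S(X\setminus p)$ is a limit of representable functions on $N$. The linear map $g\mapsto\lambda_g$ annihilates modular functions. By fact 2, the vector $T_p=\lambda_{g_p}$ therefore lies in $\mathrm{Stab}_n$.

Let $X,Y$ be the sides of a nontrivial bipartition, with $p\in X$. Then
$$T_p(X)=S(Yp)+S(Y)-S(p)=2S(X)-I(p:Y)\le2S(X).$$
For distinct $p,q\in X$, weak monotonicity gives $I(p:Y)+I(q:Y)\le2S(X)$. If $X=\{p\}$, then $I(p:Y)=2S(X)$. In either case,
$$\sum_{p\in X}I(p:Y)\le\max\{|X|,2\}\,S(X).$$
The same holds with $X$ and $Y$ exchanged, and at most one of them is a single party. Summing over all parties yields
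$$n\,S(X)=\big(2(n+1)-(n+2)\big)S(X)\le\sum_{p\in N}T_p(X)\le2(n+1)S(X).$$
Thus $T=\frac1n\sum_pT_p\in\mathrm{Stab}_n$ satisfies $S\le T\le(2+2/n)S$. $\square$

## 6 Discussion and Future Directions

The equality of the stabilizer and QLR cones at four parties fails at every larger party number, and it is not recovered as $n\to\infty$. The QLR cone nevertheless determines stabilizer entropies to within a bounded factor.

### 6.1 The Value of the Gap

Section 4.3 gives $\gamma_5\ge77/76$. The uniform constant $c$ is fixed by a single twelve-party vector, and we have not computed or optimized it. It would be interesting to know whether $\gamma_n$ converges, and whether it stays bounded away from $2$.

### 6.2 The Closed Quantum Cone

Proposition 4.1 relies on exact Markov conditions. Theorem 4.2 therefore does not decide whether $\mathrm{QLR}_n$ lies in the closure of the set of quantum entropy vectors. The vector $S^*$ is a concrete test case. If it lies outside the closure, it violates a von Neumann entropy inequality that is not implied by all the five-party QLR inequalities together. If it lies inside, Proposition 4.1 fails for limits of quantum entropy vectors.
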